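# A Pooling Theorem for Linear Optimality in the Multistage Witsenhausen Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the scalar $N$-stage extension of Witsenhausen's counterexample introduced by Zhu and Başar, and ask when its linear benchmark is the true optimum. When only the efforts and the terminal state are charged, we pool the chain into a two-stage problem by adding the reciprocal effort weights and adding the reciprocal noise variances. We prove, for every $N$, that linear signaling is optimal among all Borel policies whenever it is optimal in the pooled problem. No larger region of the two pooled parameters has this property. Two exact thresholds follow. Linear signaling is optimal for all weights if and only if $P_0\sum_iR_i^{-1}\le1/4$. With a unit terminal weight and no intermediate state costs, it is optimal for all variances if and only if $\sum_ik_i^{-2}\le1/4$. For scalar chains with general dynamics, in which every controller is noisy and pays for its effort, we prove that a stationary linear policy is globally optimal if the two factors of its gain are suitably monotone along the chain. In particular, a time-invariant chain of this kind has a linear optimum at every horizon if its initial variance does not exceed the steady-state Kalman prediction variance. An example shows that some restriction on the initial variance is needed.

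## I. Introduction

Witsenhausen's counterexample [1] raised the question of when a linear-quadratic-Gaussian team with nonclassical information still has a linear optimum. For his two-stage problem the answer was found recently by Lu and Li [3]. With signal-to-noise ratio $\sigma^2$ and effort weight $k^2$, linear policies are optimal exactly when $k\ge k_\sigma$, for an explicit curve $k_\sigma$. They leave the extension to more stages open.

Zhu and Başar [2] formulated such an extension, in which the state passes through a chain of memoryless controllers. They computed its value $J_L^*$ under linear signaling. Their only lower bound on the unrestricted value $J^*$ is zero when intermediate states are not charged, so it cannot certify that $J^*=J_L^*$. The difficulty lies with the intermediate controllers, or *relays*. A relay receives a state whose law its predecessors may have made far from Gaussian, and it can both exploit that law and reshape it.

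Classical sufficient conditions for linear optimality concern the information pattern [4] or the form of the cost [5], and do not cover this chain. The proof in [3] uses the transport formulation of Wu and Verdú [6], which has one perfectly informed encoder and one decoder. Etesami and Touri [7] extend their results on the absence of closed-form nonlinear optima to the chain. Lipsa and Martins [8] and Polyanskiy and Wu [9] study a different chain, whose relays try to preserve the initial state, and show that linear policies fail over long horizons.

Our main result carries the whole region of Lu and Li to every horizon. For the chain of [2] with unit terminal weight and no intermediate state costs, put

$$\sigma^2=P_0\sum_{i=2}^N\frac1{R_i},\qquad \frac1{k^2}=\sum_{i=1}^{N-1}\frac1{k_i^2}.\tag{1}$$

Here $P_0$ is the initial variance, and $R_i$ and $k_i^2$ are the noise variance and effort weight of controller $i$. We prove that $k\ge k_\sigma$ implies $J^*=J_L^*$, with no loss depending on $N$. The condition is the best possible in terms of $(\sigma,k)$. Its two ends, $\sigma\le1/2$ and $k\ge2$, are exact for every prescribed noise profile and every prescribed effort profile, respectively. We do not claim that it is necessary for each individual chain.

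A second result starts from the shrinkage formula of [2], which writes each stationary gain as a product of an information factor and an authority factor. Suppose every controller is noisy and pays for its effort. We prove that the linear policy is then optimal if the first factor never decreases along the chain and the second never increases.

Section II gives the model and two tools. Section III proves the pooling theorem, its sharpness, the monotonicity theorem and a necessary condition. Section IV concludes.

## II. The Multistage Chain and Its Linear Benchmark

We allow general scalar dynamics, which are used only in Sections III-D and III-E. Unlike [2], we index each noise by the controller that suffers it. Throughout, $\|\cdot\|$ is the $L^2$ norm and $D$ is relative entropy.

**Assumption II.1.** Let $N\ge2$. The variables $X_0\sim\mathcal N(0,P_0)$, $V_i\sim\mathcal N(0,R_i)$ and $W_i\sim\mathcal N(0,Q_i)$, $1\le i\le N$, are independent. All variances and all weights $k_i,c_i$ are nonnegative. Moreover $P_0>0$, $c_N>0$, $A_i\ne0$, $R_i>0$ for $i\ge2$, and $k_i>0$ for $i<N$.

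**Definition II.2.** A policy is a tuple $\gamma$ of Borel maps with square-integrable actions, where

$$Y_i=X_{i-1}+V_i,\qquad U_i=\gamma_i(Y_i),\qquad X_i=A_iX_{i-1}+U_i+W_i .$$

Its cost is $J(\gamma)=\mathbb E\sum_{i=1}^N(k_i^2U_i^2+c_iX_i^2)$, and $J^*=\inf_\gamma J(\gamma)$. The *basic chain*, which is the model of [2], has $A_i=1$, $Q_i=0$, $R_1=0$, $k_N=0$ and $c_N=1$. The *terminal-cost normalization* is $c_1=\dots=c_{N-1}=0$.

Let $J_L(a)$ be the cost of $U_i=-a_iY_i$. This function is continuous and coercive, so it attains its infimum $J_L^*$. For the basic chain this is the benchmark of [2]. Put $b_i=A_i-a_i$, and define the variances and their prices by

$$P_i=b_i^2P_{i-1}+a_i^2R_i+Q_i,\qquad \Lambda_N=c_N,\quad \Lambda_{i-1}=c_{i-1}+k_i^2a_i^2+b_i^2\Lambda_i .\tag{2}$$

With $S_i=P_{i-1}+R_i$ and $K_i=k_i^2+\Lambda_i$, the chain rule gives $\partial J_L/\partial a_i=2(K_iS_ia_i-\Lambda_iA_iP_{i-1})$. Thus $a$ is *stationary* exactly when

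$$a_i=A_i\kappa_i\lambda_i,\qquad \kappa_i=\frac{P_{i-1}}{S_i},\qquad \lambda_i=\frac{\Lambda_i}{K_i}.\tag{3}$$

This is the shrinkage formula of [2]. We call $\kappa_i$ the information factor and $\lambda_i$ the authority factor.

Fix a stationary $a$ and an arbitrary policy $\gamma$, and run both on the same noises. A superscript $\circ$ marks the linear trajectory. Set

$$\delta_i=U_i+a_iY_i,\quad u_i=U_i-U_i^\circ,\quad \Delta_i=X_i-X_i^\circ,\quad \xi_i=X_{i-1}^\circ-\kappa_iY_i^\circ .$$

Then $\delta_i$ is a function of $Y_i=Y_i^\circ+\Delta_{i-1}$, and

$$u_i=\delta_i-a_i\Delta_{i-1},\qquad \Delta_i=b_i\Delta_{i-1}+\delta_i,\qquad\Delta_0=0.\tag{4}$$

The variable $\xi_i$ is independent of $Y_i^\circ$ and has variance $\kappa_iR_i$.

**Lemma II.3.** *The excess cost $\mathcal E=J(\gamma)-J_L(a)$ satisfies*

$$\mathcal E=\sum_i\big(k_i^2\|u_i\|^2+c_i\|\Delta_i\|^2\big)+2\sum_i\Lambda_iA_i\,\mathbb E[\delta_i\xi_i],\tag{5}$$

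$$\mathcal E=\sum_i\big(k_i^2\|\delta_i\|^2+\Lambda_ie_i\big),\qquad e_i:=\mathbb E\big[\delta_i^2+2A_i\delta_i(X_{i-1}-\kappa_iY_i)\big].\tag{6}$$

*Proof.* By (3), $k_i^2U_i^\circ+\Lambda_iX_i^\circ=\Lambda_i(A_i\xi_i+W_i)$. Now $W_i$ is independent of $\delta_i$, and $(V_i,W_i)$ is independent of $\Delta_{i-1}$. Hence (4) gives

$$\mathbb E[k_i^2U_i^\circ u_i+\Lambda_iX_i^\circ\Delta_i]=\Lambda_iA_i\mathbb E[\delta_i\xi_i]+(k_i^2a_i^2+b_i^2\Lambda_i)\,\mathbb E[X_{i-1}^\circ\Delta_{i-1}].$$

Summing over $i$ and using (2) evaluates the cross term in the expansion of $J(\gamma)$ about the linear trajectory. This proves (5). Similarly,

$$k_i^2u_i^2+\Lambda_i\Delta_i^2=K_i\delta_i^2+2\Lambda_iA_i(1-\kappa_i)\delta_i\Delta_{i-1}+(k_i^2a_i^2+b_i^2\Lambda_i)\Delta_{i-1}^2 .$$

Summing, and using $X_{i-1}-\kappa_iY_i=\xi_i+(1-\kappa_i)\Delta_{i-1}$, turns (5) into (6). ∎

Only the last sum in (5) can be negative. We control it by treating a deviation as a shift of later noises.

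**Lemma II.4.** *Let $\omega$ be the vector of all the variables in Assumption II.1, and let $I\subseteq\{2,\dots,N\}$. Let $u\in L^2$ be a function of the entries of $\omega$ other than $(V_l)_{l\in I}$, and obtain $\tilde\omega$ by adding $u$ to each $V_l$ with $l\in I$. Let $\eta$ be a linear functional and $M$ a linear map such that $\eta(\omega)$ is independent of $M\omega$. If $F\in L^2$ is a function of $M\tilde\omega$, then*

$$|\mathbb E[F\,\eta(\tilde\omega)]|\le\|\eta(\omega)\|\Big(\sum_{l\in I}R_l^{-1}\Big)^{1/2}\|u\|\,\|F\| .$$

*Proof.* Conditioning on the unshifted entries gives $D(\tilde\omega\|\omega)=\frac12\|u\|^2\sum_{l\in I}R_l^{-1}$. We may assume $v:=\|\eta(\omega)\|^2>0$. By data processing and the chain rule, $D(\tilde\omega\|\omega)$ is at least the expected relative entropy, with respect to $\mathcal N(0,v)$, of the conditional law of $\eta(\tilde\omega)$ given $M\tilde\omega$. A law with mean $m$ has relative entropy at least $m^2/2v$ with respect to $\mathcal N(0,v)$. Therefore $\|\mathbb E[\eta(\tilde\omega)\mid M\tilde\omega]\|^2\le2vD(\tilde\omega\|\omega)$, and Cauchy–Schwarz finishes the proof. ∎

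## III. Optimality of the Linear Signaling Class

Sections III-A to III-C concern the basic chain. For $0\le t<1$ put

$$B(t)=(1-t^2)^2,\qquad H(t)=\frac{t^2}{1-t^2},\qquad G(t)=(1+t)^2-B(t)=t(2-t)(1+t)^2 .$$

The function $G$ increases from $0$ to $4$. The curve of Lu and Li is $k_\sigma=0$ for $\sigma\le1/2$, and otherwise

$$k_\sigma^2=G(1-q_\sigma),\qquad\text{where }G(q_\sigma)=\sigma^{-2}.\tag{7}$$

It increases to $2$ as $\sigma\to\infty$. Their result [3, Thm. 1] is that, for $N=2$ and $c_1=0$, one has $J^*=J_L^*$ if and only if $k\ge k_\sigma$. We use only its "only if" half, and only in Section III-C.

### A. Two certificates

Fix a stationary $a$. Here $\kappa_1=\lambda_N=1$ and $0\le a_i<1$, so all $P_i$ and $\Lambda_i$ are positive. Set $q=\sqrt{\lambda_1}$ and $r=\sqrt{\kappa_N}$, both in $(0,1)$. Given upper bounds $\mu\ge k^{-2}$ and $\mu'\ge\sigma^2$, define

$$\begin{aligned}\ell&=\mu B(r),& x&=\ell-H(q),&\varepsilon&=1-\mu G(r),\\ p&=\mu'B(q),& y&=p-H(r),&\varepsilon'&=1-\mu'G(q).\end{aligned}\tag{8}$$

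Since $0\le a_i\le\kappa_i$, the sequence $P_i$ is nonincreasing. Also $P_1=B(q)P_0$ and $P_{N-1}/R_N=H(r)$. Hence

$$\sum_{i=2}^N\frac{P_1}{R_i}\le p,\qquad \sum_{i=2}^{N-1}\frac{P_1}{R_i}\le y .\tag{9}$$

Under the terminal-cost normalization, $0\le a_i\le\lambda_i$ likewise makes $\Lambda_i$ nondecreasing. Also $\Lambda_{N-1}=B(r)$ and $\Lambda_1/k_1^2=H(q)$. Hence

$$\sum_{i=1}^{N-1}\frac{\Lambda_{N-1}}{k_i^2}\le\ell,\qquad \sum_{i=2}^{N-1}\frac{\Lambda_{N-1}}{k_i^2}\le x .\tag{10}$$

So $x$ bounds the total authority of the relays and $y$ their total information. The first certificate lets each controller decode the combined deviation of all its predecessors.

**Lemma III.1.** *Assume the terminal-cost normalization. Let $\bar\kappa\ge0$ satisfy $\kappa_i\le\bar\kappa$ for $1<i<N$, and put $m=\bar\kappa\ell$. If $m\le\frac14$, $x\le1$ and $(\frac12+m)x\le\varepsilon$, then $J_L(a)=J^*$.*

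*Proof.* Write $w_i=\|\Delta_i\|$ and $L_i=\sum_{j\le i}\|u_j\|$, so that $w_i\le L_i$ and $w_1=L_1$. Abbreviate $w_{N-1},L_{N-1},\Lambda_{N-1}$ to $w,L,\Lambda$. We have $\xi_1=0$. For $i\ge2$, apply Lemma II.4 with $I=\{i\}$, $u=\Delta_{i-1}$, $\eta(\omega)=\xi_i$ and $M\omega=Y_i^\circ$. This gives

$$\mathbb E[\delta_i\xi_i]\ge\kappa_i\mathbb E[\delta_i\Delta_{i-1}]-\sqrt{\kappa_i}\,\|\delta_i\|\,w_{i-1}.\tag{11}$$

At the last stage $\Delta_N=(1-r^2)\Delta_{N-1}+\delta_N$, and so

$$\|\Delta_N\|^2+2\mathbb E[\delta_N\xi_N]\ge B(r)w^2+\|\delta_N\|^2-2(1+r)\|\delta_N\|w\ge-G(r)w^2.\tag{12}$$

If $N=2$ we are done, since $\varepsilon\ge0$ gives $k_1^2\ge G(r)$.

Let $N\ge3$, and put $\phi=\max_{1<i<N}(\sqrt{\kappa_i}-\kappa_i)\le\frac14$. At a maximizing index, $\phi^2=\kappa_i(1-\sqrt{\kappa_i})^2\le\kappa_i(1-2\phi)$. Therefore $\phi^2+2\phi\bar\kappa\le\bar\kappa$.

For a relay, substitute $\delta_i=u_i+a_i\Delta_{i-1}$ in (11) and use $\Lambda_i\le\Lambda$:

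$$-\frac{2\Lambda_i}{\Lambda}\mathbb E[\delta_i\xi_i]\le2\phi\big(\|u_i\|w_{i-1}+a_iw_{i-1}^2\big)+2\bar\kappa\big(\|u_i\|w_{i-1}-\mathbb E[u_i\Delta_{i-1}]\big).$$

Both brackets are nonnegative, which justifies the use of upper bounds for their coefficients. Next,

$$2\|u_i\|w_{i-1}+\|u_i\|^2\le L_i^2-L_{i-1}^2,\qquad 2\mathbb E[u_i\Delta_{i-1}]+\|u_i\|^2=w_i^2-w_{i-1}^2 .$$

Put $x_0=\sum_{1<i<N}\Lambda/k_i^2\le x$ and $d=L-L_1$. Since $a_i\le\bar\kappa\Lambda/k_i^2$ and $L^2-L_1^2\le2Ld$, the relay bounds sum to at most

$$2\phi Ld+2\phi\bar\kappa x_0L^2+\bar\kappa(L^2-w^2).\tag{13}$$

By Cauchy–Schwarz and (10),

$$\frac1\Lambda\sum_{i<N}k_i^2\|u_i\|^2\ge\frac{(L-d)^2}{\ell-x_0}+\frac{d^2}{x_0}\ge\frac{L^2}{\ell}+\frac{(d-x_0L/\ell)^2}{x_0}.\tag{14}$$

Insert (12)–(14) in (5), and minimize over $d\in\mathbb R$ and $w\in[0,L]$. Since $\ell G(r)/\Lambda=1-\varepsilon$,

$$\frac{\ell\,\mathcal E}{\Lambda}\ge L^2\Big[\min\{\varepsilon,1-m\}-2\phi x_0-(\phi^2+2\phi\bar\kappa)\ell x_0\Big]\ge L^2\Big[\min\{\varepsilon,1-m\}-(\tfrac12+m)x\Big].$$

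The hypotheses make the last bracket nonnegative. ∎

The constant $1+r$ in (12) is the sharp constant of [3, Lem. 5], obtained there by a semigroup argument. The second certificate reverses the roles. It lets all the successors of a controller decode its deviation jointly.

**Lemma III.2.** *Let the weights $c_i\ge0$ be arbitrary. Let $\bar\lambda\ge0$ satisfy $\lambda_j\le\bar\lambda$ for $1<j<N$, and put $m'=\bar\lambda p$. If $m'\le\frac14$ and $4m'y\le\varepsilon'$, then $J_L(a)=J^*$.*

*Proof.* *Step 1: regrouping by sender.* We have $X_0=Y_1^\circ$ and $V_l=Y_l^\circ-b_1Y_1^\circ+\sum_{1<i<l}a_iY_i^\circ$ for $l\ge2$. Differentiating $\frac12(X_0^2/P_0+\sum_{l\ge2}V_l^2/R_l)$ with respect to $Y_j^\circ$ gives

$$\eta_1=\frac{X_0}{P_0}-b_1\sum_{l>1}\frac{V_l}{R_l},\qquad \eta_j=\frac{V_j}{R_j}+a_j\sum_{l>j}\frac{V_l}{R_l}\quad(j\ge2).$$

Thus $\eta=\operatorname{Cov}(Y^\circ)^{-1}Y^\circ$. It follows that $\eta_j$ is independent of $(Y_l^\circ)_{l\ne j}$, and that $\xi_i=\sum_j\operatorname{Cov}(\xi_i,Y_j^\circ)\,\eta_j$.

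In $\mathbb E[\delta_i\xi_i]$ the terms with $j>i$ vanish, because $\delta_i$ is a function of $Y_1^\circ,\dots,Y_i^\circ$. The coefficient with $j=i$ is zero. For $j<i$ it equals $(1-\kappa_i)\,b_{i-1}\cdots b_{j+1}\,(1-\lambda_j)P_{j-1}$. Therefore

$$\sum_i\Lambda_i\mathbb E[\delta_i\xi_i]=\sum_{j<N}\mathcal C_j,\qquad \mathcal C_j=(1-\lambda_j)P_{j-1}\mathbb E[\eta_j\Theta_j],$$

where $\Theta_N=0$ and $\Theta_{j-1}=b_j\Theta_j+\Lambda_j(1-\kappa_j)\delta_j$. Put $\Xi_j=\Theta_j+\Lambda_j\Delta_j$. From (2), (4) and $\Lambda_j(\kappa_j-a_j)=k_j^2a_j$, we get

$$\Xi_N=\Delta_N,\qquad\Xi_{j-1}=c_{j-1}\Delta_{j-1}+b_j\Xi_j-k_j^2a_ju_j.\tag{15}$$

*Step 2: one sender.* Let $F_j=\Xi_j-\Lambda_ju_j=\Theta_j+\Lambda_j\Delta_{j-1}$. As $\Delta_{j-1}$ is independent of $\eta_j$, we may replace $\Theta_j$ by $F_j$ in $\mathcal C_j$. All observations and actions after stage $j$ are functions of the variables

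$$X_j+V_l=\Delta_{j-1}+X_j^\circ+(V_l+u_j),\qquad l>j.$$

Take $I=\{j+1,\dots,N\}$, $u=u_j$ and $M\omega=\big((Y_l^\circ)_{l<j},(X_j^\circ+V_l)_{l>j}\big)$ in Lemma II.4. Then $F_j$ is a function of $M\tilde\omega$. The vector $M\omega$ is a linear function of $(Y_l^\circ)_{l\ne j}$, so it is independent of $\eta_j$.

Put $p_j=P_1/R_j$ for $j\ge2$, and $\pi_j=\sum_{l>j}p_l$. The shift changes $\eta_j$ by $a_j\pi_ju_j/P_1$ for a relay, and by $-b_1\pi_1u_1/P_1$ for $j=1$. Using $P_{j-1}\le P_1$ for relays and $\pi_1\le p$, the lemma yields

$$|\mathcal C_j|\le(1-\lambda_j)h_j\|u_j\|\|F_j\|,\qquad h_j=\sqrt{p_j\pi_j+a_j^2\pi_j^2}+a_j\pi_j\qquad(1<j<N),$$

$$|\mathcal C_1|\le g\|u_1\|\|F_1\|,\qquad g=\sqrt{p+p^2}+p .$$

For a relay, $a_j\le\bar\lambda p_j$ and $\bar\lambda\sqrt{p_j\pi_j}\le\bar\lambda p/2\le\frac18$. Hence $h_j\le\frac87\sqrt{p_j\pi_j}$. Set

$$t_j=k_j\|u_j\|,\qquad n_j=\|\Xi_j\|/\sqrt{\Lambda_j},\qquad \rho_j=\tfrac87\sqrt{\bar\lambda p_j\pi_j}.$$

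Since $\|F_j\|\le\|\Xi_j\|+\Lambda_j\|u_j\|$ and $\Lambda_j/k_j^2=\lambda_j/(1-\lambda_j)$,

$$|\mathcal C_j|\le\rho_jt_jn_j+\tfrac17t_j^2\quad(1<j<N),\qquad |\mathcal C_1|\le g\big(\sqrt{H(q)}\,t_1n_1+H(q)t_1^2\big).\tag{16}$$

*Step 3: backward induction.* For $1\le j<N$ define

$$T_j=\sum_{i\ge j}c_i\|\Delta_i\|^2+\sum_{j<i<N}(t_i^2+2\mathcal C_i),\qquad\theta_j=4m'\sum_{j<i<N}p_i .$$

By (9), $0\le\theta_j\le\varepsilon'\le1$. We claim that $T_j\ge(1-\theta_j)n_j^2$. For $j=N-1$ this follows from (15) and Cauchy–Schwarz. For a relay $j$, the same two facts give

$$n_{j-1}^2\le c_{j-1}\|\Delta_{j-1}\|^2+(n_j+\nu_jt_j)^2,\qquad\nu_j^2=\frac{k_j^2a_j^2}{k_j^2a_j^2+b_j^2\Lambda_j}.$$

The denominator is at least $k_j^2\lambda_j$, so $\nu_j^2\le\bar\lambda\kappa_j^2$. As $\kappa_j\le p_j/(1+p_j)$, we have $\kappa_j^2\le\min\{p_j^2,p_j/4\}$. Consequently $\nu_j^2\le\frac1{16}$, and

$$(\rho_j+\nu_j)^2\le\bar\lambda p_j\big(\tfrac87\sqrt{\pi_j}+\sqrt{p_j}\big)^2\le\tfrac{113}{49}m'p_j .$$

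The claim at $j$, together with (16), implies

$$T_{j-1}-(1-\theta_{j-1})n_{j-1}^2\ge\big(\tfrac57-\tfrac1{16}\big)t_j^2-2(\rho_j+\nu_j)t_jn_j+4m'p_jn_j^2 .$$

This is nonnegative because $4(\frac57-\frac1{16})>\frac{113}{49}$. The claim follows.

*Step 4: the first controller.* By (5), $\mathcal E=t_1^2+2\mathcal C_1+T_1$. Hence

$$\mathcal E\ge\big(1-2gH(q)\big)t_1^2-2g\sqrt{H(q)}\,t_1n_1+(1-\varepsilon')n_1^2 .$$

Here $1-\varepsilon'=p\,q(2-q)/(1-q)^2>0$ and $p=g^2/(1+2g)$. So $\varepsilon'\ge0$ is equivalent to $g\le(1-q)/q$. The determinant of the quadratic form is

$$\frac{2p}{(1-q)^2}\Big(\frac q{1+q}-gH(q)\Big),$$

which is nonnegative under that same condition. Thus $\mathcal E\ge0$. ∎

### B. The pooling theorem

We next show that, throughout the pooled region, every stationary gain satisfies at least one of the two certificates.

**Lemma III.3.** *Let $q_*,r_*\in(0,1)$ with $q_*+r_*=1$, and take $\mu=1/G(r_*)$ and $\mu'=1/G(q_*)$ in (8). Let $q,r\in(0,1)$ be such that $x,y\ge0$. Put $m=\ell y/(1+y)$ and $m'=px/(1+x)$. Then at least one of the following holds:*

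*(i) $m\le\frac14$, $x\le1$ and $(\frac12+2m)x\le\varepsilon$;*

*(ii) $m'\le\frac14$, $y\le1$ and $(\frac12+2m')y\le\varepsilon'$.*

*Proof.* The statement is symmetric, so assume $q_*\le\frac12$. Since $B(1-t)/G(1-t)=H(t)$,

$$x=\frac{B(r)-B(r_*)}{G(r_*)}+H(q_*)-H(q),\qquad y=\frac{B(q)-B(q_*)}{G(q_*)}+H(r_*)-H(r).\tag{17}$$

We have $G'(t)=2(1+t)\big(1+2t(1-t)\big)$, so $0\le-B'\le G'/3$. The two fractions in (17) are therefore at most $\varepsilon_+/3$ and $\varepsilon'_+/3$, where the subscript denotes the positive part.

Next, $G'/H'=(1-t^2)^2(t^{-1}+3-2t^2)$ is decreasing, so $H$ is a convex function of $G$. With $C=GH'/G'$, this gives

$$H(q_*)-H(q)\le C(q_*)\varepsilon',\qquad H(r_*)-H(r)\le C(r_*)\varepsilon .\tag{18}$$

Writing $z=1+2q_*r_*\in(1,\frac32]$, one computes

$$C(q_*)=\frac{q_*^2(1+r_*)}{z\,r_*^2(1+q_*)},\qquad C(r_*)=\frac{r_*^2(1+q_*)}{z\,q_*^2(1+r_*)}.$$

The first two conditions in (i) always hold. Indeed $x\le\mu\le1/G(\frac12)<1$. Also $m\le\mu\mu'/(1+\mu')=1/[G(r_*)(1+G(q_*))]$, and for $0\le t\le\frac12$,

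$$G(1-t)\big(1+G(t)\big)=(2-t)^2\big[1+2t+2t^2(1-t-2t^2)+t^6\big]\ge4(1-t)(1+2t)\ge4 .$$

Suppose that (i) fails. Then $\varepsilon<(\frac12+2m)x\le x$, so $\varepsilon_+\le x$. Now (17) and (18) give

$$x\le\tfrac32\min\{H(q_*),\,C(q_*)\varepsilon'\}.\tag{19}$$

In particular $\varepsilon'\ge0$. We verify the three conditions in (ii).

First, (19) gives $x/(1+x)\le\frac32q_*^2$. Since $r_*(1+q_*)\ge\frac34$ and $(1+q_*)(1+r_*)\ge2$,

$$m'\le\frac{3q_*}{2(1+r_*)(1+q_*)^2}\le q_*r_*\le\frac14 .$$

Second, (17)–(19) and $\varepsilon\le x$ give

$$y\le\frac{2q_*^2}{G(q_*)}+\frac32C(r_*)H(q_*)\le\frac1{2(1+r_*)}+\frac{3r_*}{2(1+r_*)}\le1 .$$

Third, the same inequalities give $y\le(\frac13+\frac3{2z^2})\varepsilon'$, while $\frac12+2m'\le z-\frac12$. It remains to observe that

$$\Big(z-\frac12\Big)\Big(\frac13+\frac3{2z^2}\Big)=1+\frac{(2z-3)(2z^2-4z+3)}{12z^2}\le1 .\qquad∎$$

**Theorem III.4 (Pooling).** *Consider a basic chain of any length $N\ge2$, with $\sigma$ and $k$ given by (1). Suppose that either*

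*(a) $\sigma\le\frac12$, the weights being arbitrary, or*

*(b) the terminal-cost normalization holds and $k\ge k_\sigma$.*

*Then every stationary linear policy is optimal among all policies. In particular, $J^*=J_L^*$.*

*Proof.* For (a), apply Lemma III.2 with $\mu'=\frac14$ and $\bar\lambda=1$. Then $m'=p=B(q)/4\le\frac14$. Since $B(q)+G(q)=(1+q)^2\le4$, we also have $4m'y\le p\le\varepsilon'$.

For (b), we may assume $\sigma>\frac12$. Take $q_*=q_\sigma$ and $r_*=1-q_\sigma$. By (7), the values of $\mu$ and $\mu'$ in Lemma III.3 are upper bounds for $k^{-2}$ and $\sigma^2$. By (9) and (10), $x,y\ge0$, and each relay has $\kappa_i\le y/(1+y)$ and $\lambda_i\le x/(1+x)$. In case (i) of Lemma III.3, Lemma III.1 applies. In case (ii), Lemma III.2 applies, because $4m'\le\frac12+2m'$. ∎

In this region the scalar dynamic program of [2] therefore solves the unrestricted team problem. Local minima of unequal cost, such as those found numerically in [2] at $N=3$, cannot occur there.

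### C. Sharpness

**Theorem III.5.** *Fix $N\ge2$ and consider basic chains under the terminal-cost normalization.*

*(a) Given $(\sigma,k)$, the equality $J^*=J_L^*$ holds for every chain with these pooled parameters if and only if $k\ge k_\sigma$.*

*(b) Given $k_1,\dots,k_{N-1}$, it holds for all $P_0,R_2,\dots,R_N$ if and only if $\sum_{i<N}k_i^{-2}\le\frac14$.*

*(c) Given $P_0,R_2,\dots,R_N$, it holds for all $k_1,\dots,k_{N-1}$ if and only if $P_0\sum_{i\ge2}R_i^{-1}\le\frac14$. In that case it also holds for all state weights.*

*Proof.* Sufficiency follows from Theorem III.4 and $k_\sigma<2$. For necessity, let $R=(\sum_{i\ge2}R_i^{-1})^{-1}$. The two-stage linear value with weight $\hat k$ and noise variance $\hat R$ is

$$\Phi(\hat k,\hat R)=\min_{P\ge0}\Big\{\hat k^2(\sqrt P-\sqrt{P_0})^2+\frac{P\hat R}{P+\hat R}\Big\}.$$

We have two lower bounds:

$$J_L^*\ge\Phi(k,R_N)\ge\Phi(k,R),\qquad J_L^*\ge\Phi(k_1,R).\tag{20}$$

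The first follows from $\sum_{i<N}k_i^2\|U_i\|^2\ge k^2\|X_{N-1}-X_0\|^2$. The second holds because $X_N-X_1$ is a function of $(X_1+V_i)_{i\ge2}$.

If $\hat k<k_{\hat\sigma}$, where $\hat\sigma^2=P_0/\hat R$, then [3, Thm. 1] provides maps $f,g$ such that

$$\hat k^2\|f(X_0)-X_0\|^2+\|f(X_0)-g(f(X_0)+V)\|^2<\Phi(\hat k,\hat R),\tag{21}$$

with $V\sim\mathcal N(0,\hat R)$ independent of $X_0$. Monotone rearrangement of $f$ preserves the law of $f(X_0)$ and does not increase the first term. By approximating first $g$ and then $f$ in $L^2$, we may thus take $g$ bounded and Lipschitz, and $f$ nondecreasing and Lipschitz.

(a) Let $k<k_\sigma$, and take $(\hat k,\hat R)=(k,R)$. Let the relay weights and relay noise variances tend to infinity with the pooled parameters fixed, so that $k_1\to k$ and $R_N\to R$. Set $X_1=f(X_0)$ and $U_N=-g(Y_N)$, and leave the relays idle. The cost tends to the left side of (21). By (20) it is eventually below $J_L^*$.

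(b) Let $k<2$. Choose $P_0/R_N$ so large that (21) holds with $(\hat k,\hat R)=(k,R_N)$. For $0\le i<N$ put $\tau_i=k^2\sum_{j\le i}k_j^{-2}$ and $f_i=(1-\tau_i)\mathrm{id}+\tau_if$. Use

$$\gamma_i=(f_i-f_{i-1})\circ f_{i-1}^{-1}\quad(1\le i<N),\qquad\gamma_N=-g .$$

These maps are Lipschitz because $\tau_{i-1}<1$. With noiseless relays, $X_i=f_i(X_0)$ for $i<N$, and the cost equals the left side of (21). By continuity and (20), $J^*<J_L^*$ for all sufficiently small positive relay noise variances.

(c) Let $\sigma>\frac12$. Choose $0<k_1<k_\sigma$, take $(\hat k,\hat R)=(k_1,R)$, and set $X_1=f(X_0)$. The relays will store their measurements in the state, using a coarse lattice in the spirit of [10]. Let $[v]$ be the point of $L\mathbb Z$ nearest to $v$, and use

$$U_i=L\Big\lfloor\frac{LR}{R_i}(Y_i-[Y_i])\Big\rfloor\quad(1<i<N),\qquad U_N=-[Y_N]-g\Big(\frac{[Y_N]}{L^2}+\frac R{R_N}(Y_N-[Y_N])\Big).$$

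Write $\bar Y_i=X_1+V_i$. The relay actions lie in $L\mathbb Z$. So, almost surely, $Y_i-[Y_i]=\bar Y_i-[\bar Y_i]$ and $[Y_N]=[\bar Y_N]+\sum_{1<i<N}U_i$.

As $L\to\infty$, the argument of $g$ tends to $\sum_{i\ge2}(R/R_i)\bar Y_i=X_1+V$, where $V\sim\mathcal N(0,R)$. Also $[\bar Y_N]\to0$ and $|[\bar Y_N]|\le2|\bar Y_N|$. Hence $X_N\to X_1-g(X_1+V)$ in $L^2$. Fix $L$ large. The relay actions are then bounded, so (20) and (21) give $J^*<J_L^*$ for all sufficiently small positive relay weights. ∎

### D. Monotone gain factors

We return to the general chain. In the basic chain the first controller is the best informed ($\kappa_1=1$) and the last has the most authority ($\lambda_N=1$). The next theorem treats the opposite ordering, and requires no smallness condition. We use

$$\alpha_i=A_i\kappa_i(1-\lambda_i),\qquad\beta_i=A_i(1-\kappa_i).$$

Thus $b_i=\alpha_i+\beta_i$ and $\operatorname{Cov}(X_i^\circ,Y_i^\circ)=\alpha_iS_i$.

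We need one known inequality. Let $(Z,T)$ be jointly Gaussian, with $Z$ scalar and $\operatorname{Var}(\mathbb E[Z\mid T])=\varrho\operatorname{Var}Z$. If another input $Z'$ is sent through the same channel and produces $T'$, then

$$D(T'\|T)\le\varrho\,D(Z'\|Z).\tag{22}$$

This is the decay of entropy along the Ornstein–Uhlenbeck semigroup [11, Thm. 5.2.1], applied to the sufficient statistic $\mathbb E[Z\mid T]$.

**Theorem III.6 (Monotone factors).** *Let $R_i>0$ and $k_i>0$ for all $i$. Let $a$ be stationary, with $\kappa_1\le\dots\le\kappa_N$ and $\lambda_1\ge\dots\ge\lambda_N$. Then every policy satisfies*

$$J(\gamma)\ge J_L(a)+\sum_{i=1}^Nk_i^2\,\mathbb E\big[(U_i+a_iY_i)^2\big].$$

*Thus the linear policy is optimal, and is the only optimum up to null sets.*

*Proof.* By (6) it suffices to show that $\sum_i\Lambda_ie_i\ge0$. We do so by tracking the entropy of a different state that produces the same observations, an idea taken from stochastic realization theory [12].

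All $\kappa_i$ and $\lambda_i$ lie in $(0,1)$. Put

$$\chi_i=\frac{1-\kappa_i}{1-\kappa_i\lambda_i},\qquad\psi_i=\frac{1-\lambda_i}{1-\kappa_i\lambda_i},\qquad v_i=\alpha_i\beta_iS_i>0,\qquad\zeta_i=\alpha_i^2S_i+v_i,$$

and $\zeta_0=0$. By hypothesis $\chi_i$ is nonincreasing and $\psi_i$ is nondecreasing. Direct substitution gives $v_i=\chi_i\zeta_i$, $\zeta_i=\psi_ib_i^2P_{i-1}$ and

$$\varrho_i:=\zeta_{i-1}\Big(\frac1{S_i}+\frac{\beta_i^2}{v_i}\Big)=\frac{b_i^2\zeta_{i-1}}{\zeta_i}=\frac{\zeta_{i-1}}{\psi_iP_{i-1}}.$$

By (2), $\zeta_{i-1}\le\psi_{i-1}P_{i-1}$ for $i\ge2$. Hence $\varrho_i\le1$ for all $i$, and the matrices

$$\operatorname{diag}(S_i,v_i)-\zeta_{i-1}(1,\beta_i)^{\top}(1,\beta_i)$$

are positive semidefinite. Let $\Omega_i$ be independent centered Gaussian vectors with these covariances. Regard $\delta_i$ as the function $y\mapsto\gamma_i(y)+a_iy$, and define a second chain by

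$$Z_0=0,\qquad(\hat Y_i,E_i)=(1,\beta_i)Z_{i-1}+\Omega_i,\qquad Z_i=\alpha_i\hat Y_i+E_i+\delta_i(\hat Y_i).$$

A superscript $\circ$ marks its trajectory when all $\delta_i$ vanish. By induction, $(\hat Y_i^\circ,E_i^\circ)$ has covariance $\operatorname{diag}(S_i,v_i)$ and $Z_i^\circ$ has variance $\zeta_i$. For $j\le i$,

$$\operatorname{Cov}(Z_i^\circ,\hat Y_j^\circ)=b_i\cdots b_{j+1}\alpha_jS_j=\operatorname{Cov}(X_i^\circ,Y_j^\circ).$$

In both chains an observation is the previous state plus fresh noise. Thus $\hat Y^\circ$ and $Y^\circ$ have the same law. Moreover, the conditional means of $Z_i^\circ$ and $X_i^\circ$, given the first $i$ linear observations, are the same linear function of those observations.

In both chains the departure of the state from the linear trajectory obeys (4). So $Y_i$, $\delta_i$ and $\Delta_i$ are the same functions of the first $i$ linear observations in the two chains. Since $e_i=\mathbb E[2\delta_i(X_i-\alpha_iY_i)-\delta_i^2]$, we may evaluate it in the second chain:

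$$e_i=\mathbb E\big[(E_i+\delta_i(\hat Y_i))^2-E_i^2\big].$$

Let $D_i=D(Z_i\|Z_i^\circ)$, with $D_0=0$. By (22), the pair $(\hat Y_i,E_i)$ has relative entropy at most $\varrho_iD_{i-1}$ with respect to $\mathcal N(0,\operatorname{diag}(S_i,v_i))$. The bijection $(y,e)\mapsto(y,e+\delta_i(y))$ preserves Lebesgue measure, and hence differential entropy. It therefore changes that relative entropy by exactly $e_i/2v_i$. Data processing under $(y,e)\mapsto\alpha_iy+e$ now gives

$$D_i\le\varrho_iD_{i-1}+\frac{e_i}{2v_i}.$$

In particular each $D_i$ is finite. Multiplying by $2\Lambda_iv_i$, we obtain

$$\Lambda_ie_i\ge2\Lambda_i\chi_i\zeta_iD_i-2b_i^2\Lambda_i\chi_i\,\zeta_{i-1}D_{i-1}.$$

By (2), $b_i^2\Lambda_i\chi_i\le\Lambda_{i-1}\chi_{i-1}$ for $i\ge2$. The sum telescopes, and $\sum_i\Lambda_ie_i\ge2\Lambda_N\chi_N\zeta_ND_N\ge0$. ∎

**Theorem III.7 (Identical controllers).** *Suppose that $A_i,Q_i,R_i,k_i,c_i$ do not depend on $i$, with common values $A\ne0$, $Q\ge0$ and $R,k,c>0$. If*

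$$P_0\le Q+\frac{A^2P_0R}{P_0+R},\tag{23}$$

*then, for every horizon, the optimal policy is linear and unique up to null sets.*

*Proof.* Under (3), the recursions (2) read

$$P_i=Q+\frac{A^2P_{i-1}}{P_{i-1}+R}\big[R+(1-\lambda_i)^2P_{i-1}\big],\qquad \Lambda_{i-1}=c+\frac{A^2\Lambda_i}{k^2+\Lambda_i}\big[k^2+(1-\kappa_i)^2\Lambda_i\big].\tag{24}$$

Take any sequence $1\ge\lambda_1\ge\dots\ge\lambda_N\ge0$ and run the first recursion from $P_0$. By (23), $P_1\ge P_0$. The right side increases with $P_{i-1}$ and decreases with $\lambda_i$. By induction $P_i$ is nondecreasing, and so is $\kappa_i=P_{i-1}/(P_{i-1}+R)$.

With these $\kappa_i$, run the second recursion backward from $\Lambda_N=c$. Then $\Lambda_{N-1}\ge\Lambda_N$, and the same induction shows that $\Lambda_i$ is nonincreasing.

The map $\lambda\mapsto(\Lambda_i/(k^2+\Lambda_i))_i$ thus sends a compact convex set continuously into itself. By Brouwer's theorem it has a fixed point. The corresponding gains are stationary and satisfy Theorem III.6. ∎

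Condition (23) says that $P_0$ is at most the steady-state Kalman prediction variance. It holds whenever $P_0\le Q$. Under this condition, nonlinear memoryless feedback gains nothing over linear feedback, however unstable the plant and whatever the price of control.

### E. A necessary condition

The following test extends the tail deviation of [3, Lem. 2] to an arbitrary link. For the two-stage problem it reduces to their condition $q+r\le1$.

**Proposition III.8.** *If $a$ is stationary and $J_L(a)=J^*$, then for every $i<N$,*

$$|\alpha_i|\sqrt{\frac{S_i}{S_{i+1}}}+\frac{|\beta_{i+1}|\,\Lambda_{i+1}}{\sqrt{K_iK_{i+1}}}\le1.\tag{25}$$

*Proof.* Fix $s>s'>\sqrt{S_{i+1}}$ and $g\in\mathbb R$. Put $h=s-|\alpha_i|\sqrt{S_i}$, which is positive because $\alpha_i^2S_i\le S_{i+1}$. Let $\mathcal A=\{L\le\pm Y_i/\sqrt{S_i}\le L+1\}$, where the sign is that of $\alpha_i$ (either sign if $\alpha_i=0$). Take

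$$\delta_i=hL\mathbf 1_{\mathcal A},\qquad\delta_{i+1}=-gL\mathbf 1\{Y_{i+1}>s'L\},$$

and let all other deviations vanish. Then $e_i=\|\delta_i\|^2$.

The variable $X_i^\circ-\alpha_iY_i$ is independent of $Y_i$. So, conditionally on $\mathcal A$, both $X_i/L$ and $Y_{i+1}/L$ tend to $s$ in mean square as $L\to\infty$. Off $\mathcal A$ we have $Y_{i+1}=Y_{i+1}^\circ$, and the contribution to (6) is $O(L^2e^{-s'^2L^2/2S_{i+1}})=o(\Pr(\mathcal A))$. Hence

$$\frac{\mathcal E}{L^2\Pr(\mathcal A)}\longrightarrow K_ih^2+K_{i+1}g^2-2\Lambda_{i+1}\beta_{i+1}gs .$$

Optimality makes this limit nonnegative. Minimizing over $g$ and letting $s\downarrow\sqrt{S_{i+1}}$ gives (25). ∎

This test shows that (23) cannot simply be dropped. Take $N=3$, $A=R=k=1$, $Q=0.1$ and $P_0=c^3$, and let $c\to\infty$ along minimizers of $J_L$. By (24), $c\le\Lambda_i\le3c+2$. So $P_1$ has exact order $c$, and $P_2\to1.1$. It follows that $\Lambda_1/c\to1$ and $\Lambda_2/c\to1+2.1^{-2}$. Also $\beta_2=1/S_2$ and $S_2-\alpha_1^2S_1\to2.1$. At $i=1$, the left side of (25) is therefore

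$$1+\frac{\sqrt{1+2.1^{-2}}-1.05+o(1)}{S_2}.$$

The square root exceeds $1.1$, so $J^*<J_L^*$ for large $c$. Thus even identical controllers can gain from nonlinear signaling when the initial variance is large.

## IV. Conclusions

Under the terminal-cost normalization, the multistage Witsenhausen problem has a linear optimum whenever its pooled two-stage problem does. This holds at every horizon and cannot be improved in terms of the pooled parameters. It gives exact thresholds, both equal to $1/4$, for the total signal-to-noise ratio and for the total reciprocal effort weight. When all controllers are noisy and pay for their effort, monotonicity of the two gain factors gives a second route to global optimality, which covers time-invariant chains satisfying (23).

For an individual chain with $N\ge3$, a gap remains between these sufficient conditions and the necessary condition (25). Closing it would determine the linear region as a function of all the stage parameters.
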